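# ON THE DIMENSION-FREE STABILITY OF INTERACTING PROCESSES WITH HYPERCONTRACTIVE MUTATIONS, WITH APPLICATIONS TO FILTERING AND GENETIC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – We study selection–mutation flows and their particle approximations when the mutation chain satisfies forward and reverse hypercontractive inequalities. This condition follows from the classical one-step mixing condition but, unlike it, passes to products without loss. The fitness functions may vary in time and be unbounded. We require a uniform bound on the ratio of their $L^r$ and $L^{-r}$ norms for one large $r$.

We prove exponential stability for initial laws with square integrable density, and convergence of the $N$-particle system at the rate $N^{-1/2}$ uniformly in time. The constants depend only on the parameters of the two hypotheses, and not on the state space.

For bit strings with mutation probability $u$ per bit and fitness ratio at most $e^s$, we determine the worst case over all lengths and all fitness sequences, for fixed $s$ and $u\to0$. The forgetting time is $\exp((\kappa+o(1))s/u)$, where $\kappa\tanh\kappa=1$. Starting from the uniform law, the population needed for a small fixed accuracy at all times is $\exp(\Theta(s/u))$.

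*Keywords:* Interacting particle systems; Feynman–Kac formulae; Nonlinear filtering; Genetic algorithms; Hypercontractivity

*AMS classification:* 60K35; 60G35; 65C35; 60E15; 92D15

## 1. Introduction

This paper is concerned with the effect of the size of the state space on the long time behavior of genetic algorithms and particle filters.

Let $(X_n)_{n\ge0}$ be a Markov chain on a standard Borel space $E$, with initial law $\pi_0$ and transitions $K_n$, and let $(g_n)_{n\ge0}$ be positive functions on $E$. We consider the flow

$$\pi_{n+1}=\phi_{n+1}(\pi_n),\qquad \phi_{n+1}(\nu)(f)=\frac{\nu(g_nK_{n+1}f)}{\nu(g_n)},\tag{1}$$

and write $\phi_{n/p}=\phi_n\circ\cdots\circ\phi_{p+1}$. In filtering, $X$ is the signal, $g_n$ is the likelihood of an observation $Y_n$, and $\pi_n$ is the law of $X_n$ given $Y_0,\dots,Y_{n-1}$. In genetics, $K_n$ is a mutation, $g_n$ is a fitness, and (1) is the infinite population model.

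The simple genetic algorithm without crossover, or bootstrap particle filter, uses $N$ particles $\xi_n^1,\dots,\xi_n^N$ with empirical measure $\pi_n^N$. Given the past, they are independent with common law

$$\eta_n=\phi_n(\pi^N_{n-1}),\qquad \eta_0=\pi_0.\tag{2}$$

Del Moral and Guionnet [8] proved that (1) forgets its initial condition under the mixing condition

$$\varepsilon\le \frac{dK_n(x,\cdot)}{dm_n}\le\frac1\varepsilon\qquad\text{for all }x\in E,\tag{B}$$

where $m_n$ is a reference measure. They deduced that $\pi_n^N$ converges uniformly in time when the fitness ratio $\sup g_n/\inf g_n$ is bounded. The rate $N^{-1/2}$ under mixing is in [9].

Later work has relaxed (B) in order to reach noncompact spaces. It includes time-averaged consistency [20], control of the asymptotic variance [10, 22], high probability bounds along trajectories [7], and the uniform rate $N^{-1/2}$ under Lyapunov conditions and a lower bound on the ground state [23].

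Minorization conditions have a second weakness, which is visible on finite spaces. Take strings of $L$ bits, each flipped with probability $u$. Then (B) holds only with $\varepsilon$ exponentially small in $L$. Its $m$-step version needs $m$ of order $u^{-1}\log L$, and gives constants of the form $L^{Cs/u}$ when the fitness ratio is $e^s$. For an additive log-fitness of bounded variance, $s$ itself can be of order $\sqrt L$. These bounds leave open whether the population must grow with the dimension at all.

A single importance sampling step is governed by the strength of the weights and not by the dimension [1]. We show that the same is true over an infinite horizon, for the unmodified algorithm (2).

The closest dimension-free results that we know are of three kinds.

- Rebeschini and van Handel [17] bound local errors of a different, biased, block algorithm.
- Eberle and Marinelli [11] and Schweizer [18] use logarithmic Sobolev inequalities and hyperboundedness for samplers whose kernels preserve the targets $\pi_n$. Their hypotheses thus bear on the solution of (1), whereas ours bear only on its data.
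- For a time-independent self-adjoint Schrödinger operator, hypercontractivity gives moment bounds on the ground state [19] and lower bounds on the spectral gap [2, 14]. To our knowledge, the sharp constant found below is new even for a time-independent fitness.

Let $\lambda_n$ be the law of $X_n$, that is, the flow without selection. For a function of $X_n$ put $\|\varphi\|_t=\lambda_n(|\varphi|^t)^{1/t}$ for $t\in[-\infty,\infty]$, with the usual limits at $0$ and $\pm\infty$. Our two hypotheses are the following.

**(H)** *There is $\rho\in(0,1)$ such that, for all $n\ge1$, all positive $\varphi,\psi$ with finite nonzero norms, and all real $\alpha,\beta$ with $(\alpha-1)(\beta-1)=\rho^2$,*

$$\mathbb E[\varphi(X_{n-1})\psi(X_n)]\ \begin{cases}\le\|\varphi\|_\alpha\|\psi\|_\beta&\text{if }\alpha,\beta>1,\\ \ge\|\varphi\|_\alpha\|\psi\|_\beta&\text{if }\alpha,\beta<1.\end{cases}$$

**(F)** *There are $r\in(1,\infty]$ and numbers $s_n\ge0$ such that $0<\|g_n\|_r\le e^{s_n}\|g_n\|_{-r}<\infty$ for all $n$.*

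Condition (H) holds with $\rho=(1-\varepsilon^2)/(1+\varepsilon^2)$ for any number of independent coordinates that each satisfy (B). It also holds in every dimension for an autoregression with a $\rho$-Lipschitz drift and standard Gaussian noise, started from a point. The fitness may couple the coordinates arbitrarily. Condition (F) with $r=\infty$ is the boundedness assumption of [8].

Let $\kappa=1.19967\ldots$ be the positive root of $\kappa\tanh\kappa=1$, and put

$$\sigma=1-\rho^2,\qquad \tau=\frac{1-\rho}{1+\rho},\qquad T=\Big\lceil\frac{\kappa}{\tau-4/r}\Big\rceil .$$

The letter $C$ denotes universal constants, which may change from line to line, and $C_q$ depends only on $q$.

**THEOREM 1.1.** – *Assume* (H) *and* (F) *with $r\ge128/\sigma$ and $s_n\le s$. For all $p\le n$ and all probability measures $\nu$ with $d\nu/d\lambda_p\in L^2(\lambda_p)$,*

$$\|\phi_{n/p}(\nu)-\pi_n\|_{tv}\le 2e^{Cs/\sigma}\Big\|\frac{d\nu}{d\lambda_p}\Big\|_2^2e^{-\gamma(n-p)},\qquad \gamma=\frac{e^{-sT}}{CT^2(1+sT)}.$$

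**THEOREM 1.2.** – *Let $q\ge1$. Assume* (H) *and* (F) *with $r\ge128q/\sigma$ and $s_n\le s$. For all $N\ge1$ and all measurable $f:E\to[0,1]$,*

$$\sup_{n\ge0}\ \mathbb E\big(|\pi_n^Nf-\pi_nf|^q\big)^{1/q}\le\frac{C_q\,e^{Cqs/\sigma}}{\sigma^2\sqrt N}.$$

The exponentials in these bounds cannot be removed. Let $E=\{-1,1\}^L$, let $\pi_0$ be uniform, and flip each bit independently with probability $u<1/2$. Define

$$\gamma^*(u,s)=\inf\ \liminf_{n\to\infty}\Big(-\frac1n\log\sup_{\nu,\nu'}\|\phi_{n/0}(\nu)-\phi_{n/0}(\nu')\|_{tv}\Big),$$

where the infimum is over all $L$ and all sequences with $1\le g_n\le e^s$. Let $N^*(u,s,\delta)$ be the least $N_0$ such that $\mathbb E|\pi_n^N(B)-\pi_n(B)|\le\delta$ for all these models, all $N\ge N_0$, all $n$ and all $B\subset E$.

**THEOREM 1.3.** – *Fix $s>0$.*

(a) *We have $\displaystyle\lim_{u\to0}u\log\frac1{\gamma^*(u,s)}=\kappa s$. The limit is the same if the fitness is required to be constant in time.*

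(b) *For every $c<1$, and every $\delta>0$ small enough in terms of $c$ and $s$,*

$$cs\le\liminf_{u\to0}u\log N^*(u,s,\delta)\le\limsup_{u\to0}u\log N^*(u,s,\delta)\le Cs .$$

We do not identify the constant in (b). Condition (F) excludes hard killing and, in general, unbounded sensors in Gaussian noise. If the amount of information observed at each step grows with the dimension, then so does $s$, and the usual curse of dimensionality remains.

The proof replaces minorization by an exchange argument, in which two families of ancestral lines swap their futures during $T$ generations. Forward hypercontractivity bounds from below the entropy spent on staying in a rare set. Reverse hypercontractivity bounds from above the entropy needed to cross from one set to another. On average over time, the first cost covers the second as soon as $T$ is about $\kappa/\tau$, however rare the sets are.

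### 1.1. Notations and terminology

We write $\|\nu-\nu'\|_{tv}=\sup_B|\nu(B)-\nu'(B)|$. The law of the chain $X$ is $\mathbb P$, and $K_n^*\varphi(y)=\mathbb E[\varphi(X_{n-1})\mid X_n=y]$. The norms $\|\varphi\|_t$ are nondecreasing in $t$.

Relative entropy is written $\mathrm{Ent}(\nu|\lambda)$. By *Gibbs' inequality* we mean

$$\nu(\log\varphi)\le \mathrm{Ent}(\nu|\lambda)+\log\lambda(\varphi).$$

Define $\mu$ by $\rho=e^{-2\mu}$, so that $\tau=\tanh\mu\le\mu$. Since $\sigma/4\le\tau\le\sigma$, the assumption $r\ge128/\sigma$ gives

$$T\ge2,\qquad 1/\sigma\le T\le7/\sigma,\qquad \coth(\mu T)\le\coth\kappa=\kappa.\tag{3}$$

Section 2 contains the proofs of Theorems 1.1 and 1.3(a), together with the verification of (H) in examples. Section 3 treats the particle system, random observations, and the necessary population size.

## 2. Asymptotic stability theorems

### 2.1. Introduction

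Take $\varphi=(K_n\psi)^{t-1}$ and $\alpha=t/(t-1)$ in (H). This gives

$$\|K_n\psi\|_t\le\|\psi\|_{1+\rho^2(t-1)}\quad(t\ge1),\qquad \|K_n\psi\|_t\ge\|\psi\|_{1+\rho^2(t-1)}\quad(t\le1),\tag{4}$$

the values $t=0,1$ following by continuity. Conversely, (4) implies (H) by Hölder's inequality and its reverse form. Since (H) is symmetric, it is also equivalent to (4) for $K_n^*$. Composing (4) shows that the pair $(X_k,X_{k+T})$ satisfies (H) with $\rho^T$ in place of $\rho$.

By truncation, it is enough to know these inequalities for functions bounded above and below. For positive exponents they extend to nonnegative functions.

Until the end of Section 2.3 we assume (H) and (F). We fix a horizon $n$, a function $f:E\to[0,1]$, and a number $R\ge16$ with $r\ge8R/\sigma$. We normalize $\|g_k\|_{-r}=1$. The function $g_n$ plays no role up to time $n$, so we set $g_n=1$. Put

$$\theta=1-\frac\sigma{2R},\qquad S_p=\sum_{k\ge0}\theta^{|k-p|}s_k .$$

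If $s_k\le s$ for all $k$, then $S_p\le4Rs/\sigma$.

Define probability densities $d_p$ and $b_p$ with respect to $\lambda_p$ by

$$d_0=1,\quad d_{p+1}\propto K^*_{p+1}(g_pd_p),\qquad\qquad b_n=1,\quad b_{p-1}\propto K_p(g_pb_p).$$

Lemma 2.1 below shows inductively that they are well defined. We have $\pi_p=d_p\lambda_p$. Put $h_p=g_pb_p/\lambda_p(d_pg_pb_p)$.

Let $\mathbb Q$ be the law of $(X_0,\dots,X_n)$ with density proportional to $\prod_{k<n}g_k(X_k)$ with respect to $\mathbb P$. It is Markov, and its marginal at time $p$ is $d_ph_p\lambda_p$. Put

$$F_p(x)=\phi_{n/p}(\delta_x)f-\pi_nf,\qquad v_p=\lambda_p(d_ph_pF_p^2).$$

Under $\mathbb Q$, the process $F_p(X_p)$ is a centered martingale bounded by $1$, with variance $v_p$. As in [8, Lemma 2.1],

$$\phi_{n/p}(\nu)f-\pi_nf=\frac{\nu(h_pF_p)}{\nu(h_p)}.\tag{5}$$

We shall bound the moments of $h_p^{\pm1}$ and then show that $v_p$ decays in $n-p$.

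### 2.2. Moment estimates

Hypercontractivity can absorb a multiplication operator, an idea that goes back to constructive field theory [19]. We need a version for random measures, which will also apply to the particles.

**LEMMA 2.1.** – *Let $\eta$ be a random probability measure with mean $\varphi\lambda_k$, where $\|\varphi\|_R<\infty$. The probability measure $B\mapsto\mathbb E[\eta(g_k1_B)/\eta(g_k)]$ has a density $\hat\varphi$. For $M=K_{k+1}^*$ or $M=K_k$,*

$$\log\|M\hat\varphi\|_R\le s_k+\theta\log\|\varphi\|_R .$$

*Proof.* – Write $g=g_k$, $\nu=\varphi\lambda_k$ and $\epsilon=4/r$. Let $\xi$ be a point with conditional law $\eta$. Since $1/\eta(g)\le\eta(1/g)$, the density exists and satisfies $\hat\varphi\le\varphi w$, where $w(\xi)=g(\xi)\,\mathbb E[\eta(1/g)\mid\xi]$. By the inequalities of Cauchy–Schwarz and Jensen,

$$\|\varphi^\epsilon w\|_{1/\epsilon}=\|w\|_{L^{r/4}(\nu)}\le\|g\|_{L^{r/2}(\nu)}\|1/g\|_{L^{r/2}(\nu)}\le e^{s_k}\|\varphi\|_2^{\epsilon}.$$

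Let $R'=1+\rho^2(R-1)$ and $\vartheta=1-\sigma/R'$. Then $1/R'=\vartheta/R+1-\vartheta$ and $\vartheta+\epsilon\le\theta$. Apply Hölder's inequality to

$$\varphi w=(\varphi^\epsilon w)\,\varphi^\vartheta\,\varphi^{1-\vartheta-\epsilon}$$

with exponents $1/\epsilon$, $R/\vartheta$ and $1/(1-\vartheta-\epsilon)$. This gives $\|\hat\varphi\|_{R'}\le e^{s_k}\|\varphi\|_R^{\theta}$, and (4) concludes the proof. □

**LEMMA 2.2.** – *For $0\le p\le n$,*

$$\|d_p^{\pm1}\|_R,\quad \|b_p^{\pm1}\|_R,\quad \|h_p^{\pm1}\|_{R/2}\ \le\ e^{CS_p}.\tag{6}$$

*Moreover, for $t\ge1$,*

$$\|F_p\|_t\le e^{CS_p}v_p^{1/(2t)}.\tag{7}$$

*Proof.* – Put $D_k=\log\|d_k\|_R$. Lemma 2.1 with $\eta=\pi_k$ gives $D_{k+1}\le s_k+\theta D_k$. Hence $D_k\le2S_k$.

We turn to the negative moments. By Hölder's inequality and interpolation,

$$\lambda_k(g_kd_k)\le e^{s_k+2D_k/r}.$$

Let $x\in[1/3,R+1]$ and $a=1-\rho^2x$. Then $|a|\le R$ and $a^2\le Rx$. By (4) and Hölder's inequality,

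$$\|K^*_{k+1}(g_kd_k)\|_{1-x}\ge\|g_kd_k\|_a\ge\|g_k\|_{-r}\|d_k\|_{a/(1+a/r)} .$$

Also $a/(1+a/r)\ge a-2a^2/r\ge1-(1-\sigma/2)x$. Therefore

$$\|d_{k+1}\|_{1-x}\ge e^{-s_k-2D_k/r}\,\|d_k\|_{1-(1-\sigma/2)x}.\tag{8}$$

Start from $\|d_p\|_{-R}$, and iterate (8) until $x\le1/3$ or time $0$ is reached. The number of steps is

$$m\le\lceil2\sigma^{-1}\log(3R+3)\rceil\le R/\sigma .$$

At the final time $j$, either $d_j=1$, or the remaining norm is at least $\|d_j\|_{2/3}\ge\|d_j\|_1^2/\|d_j\|_2\ge e^{-D_j}$. We have $\theta^{-m}\le2$ and $m/r\le1$. In particular, all the $S_k$ involved are at most $2S_p$, and so is the sum of the $s_k$ involved. Thus $\|1/d_p\|_R\le e^{CS_p}$.

The bounds for $b_p$ are the same with time reversed. By the inequalities of Jensen and Hölder,

$$\|d_p\|_0\|g_p\|_0\|b_p\|_0\le\lambda_p(d_pg_pb_p)\le\|d_p\|_3\|g_p\|_3\|b_p\|_3 .$$

The bounds for $h_p$ follow by Cauchy–Schwarz. Finally,

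$$\lambda_p(|F_p|^t)\le\lambda_p(|F_p|)\le v_p^{1/2}\lambda_p\big(1/(d_ph_p)\big)^{1/2},$$

which gives (7). □

### 2.3. An exchange inequality

Let $J\ge4T$ be an integer. Consider a time window $[k_0,k_1]\subset[0,n]$ with $k_1=k_0+J+T-1$, and put

$$\Gamma=\frac TJ\Big(\sum_{j=k_0}^{k_1}s_j+C_0\max_{k_0\le j\le k_1}S_j\Big),\tag{9}$$

where $C_0$ is a sufficiently large universal constant.

**LEMMA 2.3.** – *Let $A_j,B_j\subset E$ be measurable. Let $\mathcal A$ be the event that $X_j\in A_j$ throughout the window, and define $\mathcal B$ likewise. Put*

$$P_k=\mathbb Q(X_k\in A_k,\ X_{k+T}\in B_{k+T}),\qquad P'_k=\mathbb Q(X_k\in B_k,\ X_{k+T}\in A_{k+T}).$$

*Then*

$$\sum_{k=k_0}^{k_0+J-1}(P_k+P_k')\ge2e^{-\Gamma}\,\mathbb Q(\mathcal A)\,\mathbb Q(\mathcal B).$$

*Proof.* – We may assume that $\omega=\mathbb Q(\mathcal A)\mathbb Q(\mathcal B)$ is positive. Put $\mathbb A=\mathbb Q(\cdot\mid\mathcal A)$ and $\mathbb B=\mathbb Q(\cdot\mid\mathcal B)$. Subscripts will denote marginals.

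Let $H_j^A=\mathrm{Ent}(\mathbb A_j|\lambda_j)$, define $H_j^B$ likewise, and put $H_j=H_j^A+H_j^B$. The density of $\mathbb A_j$ is at most $d_jh_j/\mathbb Q(\mathcal A)$, and the entropy of a density is at most twice the logarithm of its $L^2$ norm. Hence (6) gives

$$0\le H_j\le CS_j-2\log\omega .\tag{10}$$

The law of $(X_k,\dots,X_{k+T})$ under $\mathbb Q$ has the density

$$z_k^{-1}d_k(X_k)\,G_k\,h_{k+T}(X_{k+T}),\qquad G_k=\prod_{j=k}^{k+T-1}g_j(X_j),\tag{11}$$

with respect to its law under $\mathbb P$, where $z_k$ is a constant. By (6) and (F), the logarithms of all these factors are integrable under $\mathbb A$ and $\mathbb B$.

*Step 1: the cost of staying.* Use (H) with $\alpha=\beta=1+\rho$, applied to the densities of $\mathbb A_j$ and $\mathbb A_{j+1}$ raised to the power $1/(1+\rho)$. With Gibbs' inequality, this gives the entropic form of hypercontractivity (compare [6]):

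$$\mathrm{Ent}(\mathbb A_{[j,j+1]}|\mathbb P_{[j,j+1]})\ge\frac{H^A_j+H^A_{j+1}}{1+\rho}=\frac{1+\tau}2\,(H^A_j+H^A_{j+1}).$$

Since $\mathbb P$ is Markov, the chain rule and the convexity of entropy yield

$$\begin{aligned}\mathrm{Ent}(\mathbb A_{[k,k+T]}|\mathbb P_{[k,k+T]})&\ge H_k^A+\sum_{j=k}^{k+T-1}\big(\mathrm{Ent}(\mathbb A_{[j,j+1]}|\mathbb P_{[j,j+1]})-H_j^A\big)\\&\ge\frac{H^A_k+H^A_{k+T}}2+\tau\sum_{j=k}^{k+T-1}\frac{H^A_j+H^A_{j+1}}2 .\end{aligned}$$

On the other hand, $\mathrm{Ent}(\mathbb A_{[k,k+T]}|\mathbb Q_{[k,k+T]})\le-\log\mathbb Q(\mathcal A)$. Gibbs' inequality applied to $g_j^r$ gives $\mathbb A_j(\log g_j)\le s_j+H_j^A/r$. Combining these facts with (11),

$$\begin{aligned}&\mathbb A_k(\log d_k)+\mathbb A_{k+T}(\log h_{k+T})-\log z_k\\&\qquad\ge\log\mathbb Q(\mathcal A)+\frac{H^A_k+H^A_{k+T}}2+\sum_{j=k}^{k+T-1}\Big(\tau\frac{H^A_j+H^A_{j+1}}2-\frac{H^A_j}r-s_j\Big).\end{aligned}\tag{12}$$

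The same inequality holds for $\mathbb B$.

*Step 2: the cost of crossing.* Let $1/a=1+T/r$ and $t=a(1-\rho^T)$. Hölder's inequality gives $\|1/G_k\|_{L^{r/T}(\mathbb P)}\le1$. Thus, for nonnegative $\varphi$ and $\psi$,

$$\mathbb E[\varphi(X_k)G_k\psi(X_{k+T})]\ge\mathbb E[\varphi(X_k)^a\psi(X_{k+T})^a]^{1/a}\ge\|\varphi\|_t\|\psi\|_t .$$

The last step is the reverse inequality for $(X_k,X_{k+T})$, with $\alpha=\beta=1-\rho^T$.

Take $\varphi=d_k1_{A_k}$ and $\psi=h_{k+T}1_{B_{k+T}}$. The measure $\mathbb A_k$ is carried by $A_k$, and $\mathbb B_{k+T}$ by $B_{k+T}$. So Gibbs' inequality gives

$$\log P_k\ge\mathbb A_k(\log d_k)+\mathbb B_{k+T}(\log h_{k+T})-\log z_k-\frac{H_k^A+H_{k+T}^B}t .\tag{13}$$

The same holds for $P_k'$ with $A$ and $B$ exchanged.

Put $\kappa'=2/t-1$. Since $2/(1-\rho^T)=1+\coth(\mu T)$, we get from (3) that $\kappa'\le\kappa+3T/r\le2$.

*Step 3: cancellation.* Add the two versions of (13). The terms containing $d_k$, $h_{k+T}$ and $z_k$ are exactly those in the two versions of (12). We obtain

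$$\log(P_kP_k')\ge\log\omega-2\sum_{j=k}^{k+T-1}s_j+\sum_{j=k}^{k+T-1}\Big(\tau\frac{H_j+H_{j+1}}2-\frac{H_j}r\Big)-\kappa'\,\frac{H_k+H_{k+T}}2 .$$

Sum over the $J$ values of $k$. If $k_0+T\le j\le k_0+J-1$, the total coefficient of $H_j$ is

$$T(\tau-1/r)-\kappa'\ge T(\tau-4/r)-\kappa\ge0 .$$

Each of the other $2T$ indices occurs once as an endpoint $k$ or $k+T$. Since $\tau/2\ge1/r$, its coefficient is at least $-\kappa'/2\ge-1$. By (10),

$$\frac1J\sum_k\log(P_kP_k')\ge\Big(1+\frac{4T}J\Big)\log\omega-2\Gamma\ge2\log\omega-2\Gamma .$$

Hence $P_k+P_k'\ge2\sqrt{P_kP_k'}\ge2e^{-\Gamma}\omega$ for some $k$. □

The sets $A_j$ and $B_j$ need not be complementary. This lets us pass to variances without the square loss of a Cheeger inequality.

**PROPOSITION 2.4.** – *For every window as above,*

$$v_{k_0}\le\exp\Big(-\frac{e^{-\Gamma}}{14T}\Big)\,v_{k_1}.$$

*Proof.* – Expectations in this proof are under $\mathbb Q$, and primes on random variables denote an independent copy. Put $M_j=F_j(X_j)$ and $\Delta=v_{k_1}-v_{k_0}$. Let $\underline M$ and $\overline M$ be the minimum and maximum of $M_j$ over the window.

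Apply Lemma 2.3 with $A_j=\{F_j>x\}$ and $B_j=\{F_j<y\}$, and integrate over all real $x>y$. This gives

$$2e^{-\Gamma}\,\mathbb E(\underline M-\overline M')_+^2\le\sum_k\mathbb E(M_{k+T}-M_k)^2=\sum_k(v_{k+T}-v_k)\le T\Delta .$$

We have $v_{k_0}=\mathbb E(M_{k_0}-M'_{k_0})_+^2$. By Doob's inequality, $\max_j|M_j-M_{k_0}|$ has $L^2$ norm at most $2\sqrt\Delta$. Since $T\ge2$,

$$\sqrt{v_{k_0}}\le\big(\sqrt{Te^\Gamma/2}+4\big)\sqrt\Delta\le5\sqrt{Te^\Gamma\Delta/2}.$$

Thus $v_{k_1}\ge\big(1+e^{-\Gamma}/(13T)\big)v_{k_0}$, which implies the claim. □

*Proof of Theorem 1.1.* – Take $R=16$. Then $S_j\le64s/\sigma\le64sT$, so $\Gamma\le sT+CsT^2/J$. Choose $J=4T+\lceil CsT^2\rceil$. Then $\Gamma\le sT+1$, and the window has length at most $CT(1+sT)$.

Apply Proposition 2.4 to consecutive windows in $[p,n]$. Since $v_j$ is nondecreasing and at most $1$,

$$v_p\le2e^{-8\gamma(n-p)},\tag{14}$$

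with $\gamma$ as in the theorem. Put $\varphi=d\nu/d\lambda_p$. By (5) and the inequalities of Jensen and Hölder,

$$|\phi_{n/p}(\nu)f-\pi_nf|\le\nu(h_p|F_p|)\,\nu(1/h_p)\le\|\varphi\|_2^2\,\|h_p\|_4\|F_p\|_4\|1/h_p\|_2 .$$

By Lemma 2.2 this is at most $e^{Cs/\sigma}\|\varphi\|_2^2\,v_p^{1/8}$. Use (14) and take the supremum over $f$. □

### 2.4. Applications

For stationary bit flips and stationary Gaussian linear autoregressions, (H) consists of the inequalities of Bonami [4], Nelson [16] and Borell [5]; see also [15]. We give two larger classes.

The first proof uses the contraction of a nonlinear power iteration in Hilbert's metric, as is done for matrix norms in [12].

**PROPOSITION 2.5.** – *Suppose that $X$ consists of finitely many independent Markov chains with arbitrary initial laws, each satisfying* (B) *with the same $\varepsilon<1$ and with finite reference measures. Then* (H) *holds with $\rho=(1-\varepsilon^2)/(1+\varepsilon^2)$.*

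*Proof.* – Both inequalities in (H) pass to independent products, by applying them to one coordinate at a time and using Fubini's theorem. So consider one chain, and write $K=K_n$.

The densities of $K$ and $K^*$ have cross ratios at most $\varepsilon^{-4}$. By Birkhoff's theorem [3], $\operatorname{osc}\log K\psi\le\rho\operatorname{osc}\log\psi$, and likewise for $K^*$.

Let $\alpha,\beta\ne0$ satisfy $(\alpha-1)(\beta-1)>\rho^2$, and let $\varphi,\psi$ be bounded above and below. Consider the ratio

$$\mathbb E[\varphi(X_{n-1})\psi(X_n)]\,/\,(\|\varphi\|_\alpha\|\psi\|_\beta).$$

Replace $\varphi$ by $(K\psi)^{1/(\alpha-1)}$, and then $\psi$ by $(K^*\varphi)^{1/(\beta-1)}$. These are the equality cases of Hölder's inequality and of its reverse form. So the ratio does not decrease if $\alpha,\beta>1$, and does not increase if $\alpha,\beta<1$.

Each round multiplies $\operatorname{osc}\log\psi$ by at most $\rho^2/((\alpha-1)(\beta-1))<1$. Hence the ratio tends to $1$ under iteration, which proves both inequalities. The remaining exponents follow by continuity. □

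The second proof is Gross's differentiation argument [13] with a moving reference measure, as in [21]. We say that $\nu$ satisfies $\mathrm{LS}(c)$ if, for smooth positive $\varphi$,

$$\mathrm{Ent}_\nu(\varphi):=\nu(\varphi\log\varphi)-\nu(\varphi)\log\nu(\varphi)\le\frac c2\,\nu\big(|\nabla\varphi|^2/\varphi\big).$$

**PROPOSITION 2.6.** – *Let $X_n=a_n(X_{n-1})+W_n$ in $\mathbb R^d$, where the $a_n$ are $\rho$-Lipschitz and the $W_n$ are independent standard Gaussian vectors. Suppose that $\pi_0$ satisfies $\mathrm{LS}(1/\sigma)$, as a point mass does. Then every $\lambda_n$ satisfies $\mathrm{LS}(1/\sigma)$, and* (H) *holds.*

*Proof.* – The constant in LS is multiplied by at most $\rho^2$ under a $\rho$-Lipschitz map, and it increases by at most $t$ under convolution with $\mathcal N(0,tI)$ (see [21]). The first claim follows because $\rho^2/\sigma+1=1/\sigma$.

Let $B$ be an independent Brownian motion and put $Z_t=a_n(X_{n-1})+B_t$. The law $\nu_t$ of $Z_t$ satisfies $\mathrm{LS}(c_t)$ with $c_t=\rho^2/\sigma+t$. For $\varphi$ bounded above and below, put $\varphi_t(y)=\mathbb E[\varphi(X_{n-1})\mid Z_t=y]$. This is a ratio of two solutions of the heat equation. Hence, for fixed $\alpha$ and $t>0$,

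$$\frac d{dt}\nu_t(\varphi_t^\alpha)=-\frac{\alpha(\alpha-1)}2\,\nu_t\big(\varphi_t^{\alpha-2}|\nabla\varphi_t|^2\big).$$

Given a real number $\beta$, let $\alpha=\alpha(t)=1+(\beta-1)\sigma c_t$, so that $\alpha'c_t=\alpha-1$. Except at the single time, if any, where $\alpha=0$,

$$\frac d{dt}\log\|\varphi_t\|_{L^{\alpha}(\nu_t)}=\frac{\alpha-1}{\alpha^2c_t\,\nu_t(\varphi_t^\alpha)}\Big[\mathrm{Ent}_{\nu_t}(\varphi_t^\alpha)-\frac{c_t\alpha^2}2\,\nu_t\big(\varphi_t^{\alpha-2}|\nabla\varphi_t|^2\big)\Big].$$

The bracket is nonpositive. If $\beta>1$, it follows with Jensen's inequality that for $0<t\le1$,

$$\|K_n^*\varphi\|_\beta\le\|\varphi_t\|_{L^{\alpha(t)}(\nu_t)}\le\|\varphi\|_{\alpha(t)} .$$

If $\beta<1$, both inequalities are reversed. Letting $t\downarrow0$ gives (4) for $K_n^*$. □

*Example 1.* – A bit flipped with probability $u<1/2$ satisfies (B) with $\varepsilon^2=u/(1-u)$, for a multiple of counting measure. So strings of any length, with any product initial law, satisfy (H) with

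$$\rho=1-2u,\qquad \tau=u/(1-u).$$

Suppose that changing bit $i$ changes $\log g_n$ by at most $c_i$, where $\sum_ic_i^2\le M^2$. The bounded differences inequality gives (F) with $s_n=rM^2/4$. The constants in Theorems 1.1 and 1.2 are then independent of $L$, although the fitness ratio may be $e^{M\sqrt L}$.

*Example 2.* – Let the signal be as in Proposition 2.6, and let $Y_n=\Psi_n(X_n)+V_n$ with $M$-Lipschitz sensors $\Psi_n$. Suppose that the log-density of the noise is $1$-Lipschitz. After scaling, this covers Laplace, logistic and Student noise.

Then $\log g_n$ is $M$-Lipschitz, and the Gaussian concentration implied by $\mathrm{LS}(1/\sigma)$ gives (F) with $s_n=rM^2/\sigma$. Theorems 1.1 and 1.2 hold *for every observation sequence*, with constants depending only on $\rho$, $M$ and $q$.

### 2.5. The exact forgetting exponent for bit strings

Fix $s>0$ and $c\in(0,1)$. On $\{-1,1\}^L$, with the uniform law $\lambda$ and the mutation kernel $K$, put

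$$y(x)=L^{-1/2}\sum_ix_i,\qquad m=\sqrt{2cs/u},\qquad A_\pm=\{\pm y\ge m\}.$$

Let $g=e^s$ on $A_+\cup A_-$ and $g=1$ elsewhere. Put $Z_n=\mathbb E\prod_{k<n}g(X_k)$.

**LEMMA 2.7.** – *Let $\delta>0$ and $n=\lceil u^{-2}\rceil$. If $u$ is small enough and then $L$ is large enough,*

$$\log Z_n\ge(1-\delta)(1-c)sn .$$

*Proof.* – As $L\to\infty$, the vector $(y(X_k))_{k<n}$ converges in law to a centered Gaussian vector with covariance $\rho^{|j-k|}$. So $Z_n$ converges to the corresponding Gaussian expectation.

Shift every coordinate of this Gaussian vector by $m+\sqrt m$. As $u\to0$, the shifted law has relative entropy

$$\frac{(m+\sqrt m)^2}2\big(1+(n-1)\tau\big)=ncs\,(1+o(1)).$$

Under it, the mean of $\sum_{k<n}\log g$ is $ns(1-o(1))$. Gibbs' inequality gives the claim. □

*Proof of Theorem 1.3(a).* – Apply Theorem 1.1 with $r=\infty$. Every initial law has a square integrable density, and $T=\lceil\kappa(1-u)/u\rceil$. Hence $\limsup u\log(1/\gamma^*)\le\kappa s$.

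For the converse, use the time-independent fitness $g$ above with $c=\tanh^2\kappa$. For this value of $c$, the convex function $(1-c)z+c\coth z$ on $(0,\infty)$ has its minimum at $z=\kappa$. So

$$(1-c)z+c\coth z\ge\kappa\qquad(z>0).\tag{15}$$

Let $\Lambda>\Lambda'>0$ be the two largest eigenvalues of the positive definite matrix $Q=g^{1/2}Kg^{1/2}$, which is similar to $gK$. Perturb the left Perron vector of $gK$ slightly along a left eigenvector for $\Lambda'$. The flows (1) started from the two resulting laws approach each other at the exact rate $\log(\Lambda/\Lambda')$. Thus $\gamma^*\le\log(\Lambda/\Lambda')$.

Fix $\delta\in(0,1/2)$. We have $Z_n=\langle g^{1/2},Q^{n-1}g^{1/2}\rangle\le e^s\Lambda^{n-1}$. So Lemma 2.7, applied with $\delta/2$, gives for small $u$ and large $L$

$$\log\Lambda\ge(1-\delta)(1-c)s.\tag{16}$$

Let $\psi$ be the Perron vector of $Q$, with $\|\psi\|_2=1$. The chain with transitions $Q(x,x')\psi(x')/(\Lambda\psi(x))$ is reversible for $\nu=\psi^2\lambda$, and its spectral gap is $1-\Lambda'/\Lambda$.

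As a test function for this gap, take the probability of reaching $A_+$ before $A_-$. By symmetry its mean is $1/2$, so its variance is at least $\nu(A_+)/2$. Its Dirichlet form is the stationary probability of starting in $A_-$ and reaching $A_+$ before returning to $A_-$. Since $g=1$ at the intermediate points of such a path, this probability is at most

$$e^s\sum_{t\ge1}\Lambda^{-t}\langle\psi1_{A_-},K^t(\psi1_{A_+})\rangle .$$

Writing $\|\cdot\|$ for the operator norm on $L^2(\lambda)$, we obtain

$$1-\frac{\Lambda'}\Lambda\le2e^s\sum_{t\ge1}\Lambda^{-t}\,\|1_{A_-}K^t1_{A_+}\| .\tag{17}$$

For $\beta>0$, entrywise comparison gives $\|1_{A_-}K^t1_{A_+}\|\le e^{-2\beta m}\|e^{-\beta y}K^te^{\beta y}\|$. The last operator is the $L$-th tensor power of

$$\begin{pmatrix}1-w&we^{-2b}\\ we^{2b}&1-w\end{pmatrix},\qquad w=\frac{1-\rho^t}2,\quad b=\frac\beta{\sqrt L}.$$

This matrix has norm

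$$\sqrt{(1-w)^2+w^2\sinh^2 2b}+w\cosh2b=1+2b^2\tanh(\mu t)+O(b^4).$$

Choosing $\beta=\frac m2\coth(\mu t)$, we find

$$\limsup_{L\to\infty}\|1_{A_-}K^t1_{A_+}\|\le\exp\Big(-\frac{cs}u\coth(\mu t)\Big).$$

These norms are at most $1$, so (16) allows us to pass to the limit in (17). Using $u\le\mu$, and (15) with $z=\mu t$,

$$\limsup_{L\to\infty}\Big(1-\frac{\Lambda'}\Lambda\Big)\le2e^s\,e^{-(1-2\delta)\kappa s/\mu}\sum_{t\ge1}e^{-\delta(1-c)st}.$$

Since $\mu/u\to1$ and $\delta$ is arbitrary, $\liminf u\log(1/\gamma^*)\ge\kappa s$. □

## 3. Uniform convergence of the genetic algorithm

### 3.1. A dimension-free convergence theorem

Theorem 1.1 cannot be applied directly to $\pi_p^N$, which may be singular with respect to $\lambda_p$. The point is that the law of a single particle remains regular, uniformly in $N$ and in time. We keep the notations of Section 2.1, now with $R=16q$.

**PROPOSITION 3.1.** – *Let $q\ge1$, and assume* (H) *and* (F) *with $r\ge128q/\sigma$. Then*

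$$\mathbb E\big(|\pi_n^Nf-\pi_nf|^q\big)^{1/q}\le\frac{C_q}{\sqrt N}\sum_{p=0}^ne^{CS_p}\,v_p^{1/(48q)}.$$

*Proof.* – The law of $\xi_p^1$ is the mean of both $\pi_p^N$ and $\eta_p$. By Lemma 2.1 with $\eta=\pi_k^N$ and induction, it has a density $d_p^N$ with $\|d_p^N\|_R\le e^{2S_p}$. Hence, for $t\ge1$,

$$[\varphi]_t:=\mathbb E\big(|\varphi(\xi_p^1)|^t\big)^{1/t}\le e^{2S_p}\|\varphi\|_{2t}.\tag{18}$$

By Jensen's inequality, $[\varphi]_t$ also bounds the $L^t$ norms of $\pi_p^N(\varphi)$ and $\eta_p(\varphi)$.

We use the telescoping sum of [8]. By (5), it reads

$$\pi_n^Nf-\pi_nf=\sum_{p=0}^n\Delta_p,\qquad\Delta_p=\frac{\pi_p^N\big(h_p(F_p-c_p)\big)}{\pi_p^N(h_p)},\qquad c_p=\frac{\eta_p(h_pF_p)}{\eta_p(h_p)}.$$

Given the past, the numerator of $\Delta_p$ is an average of $N$ independent centered variables. Also $1/\pi_p^N(h_p)\le\pi_p^N(1/h_p)$. The inequalities of Cauchy–Schwarz and Marcinkiewicz–Zygmund therefore give

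$$\mathbb E(|\Delta_p|^q)^{1/q}\le\frac{C_q}{\sqrt N}\,[1/h_p]_{2q}\,[h_p]_{4q}\Big([F_p]_{4q}+\mathbb E(|c_p|^{4q})^{1/(4q)}\Big).$$

By (18) and Lemma 2.2, the two factors involving $h_p$ are at most $e^{CS_p}$, and $[F_p]_t\le e^{CS_p}v_p^{1/(4t)}$. Finally, $|c_p|\le1$ and $|c_p|\le\eta_p(h_p|F_p|)\,\eta_p(1/h_p)$. Thus

$$\mathbb E|c_p|^{4q}\le\mathbb E|c_p|\le[h_p]_3[F_p]_3[1/h_p]_3\le e^{CS_p}v_p^{1/12}.$$

Summing over $p$ ends the proof. □

*Proof of Theorem 1.2.* – We have $S_p\le64qs/\sigma$. The variances $v_p$ do not depend on $R$, so (14) gives $\sum_pv_p^{1/(48q)}\le Cq/\gamma$. By (3), $1/\gamma\le C\sigma^{-2}e^{14s/\sigma}$. Insert these bounds in Proposition 3.1. □

### 3.2. Random fitness functions

With Gaussian observation noise, the numbers $s_n$ are random and unbounded. The estimates above involve only local averages of these numbers, so they still apply.

**THEOREM 3.2.** – *Let $q\ge1$ and assume* (H). *Suppose that the $g_n$ are random and satisfy* (F) *with $r\ge128q/\sigma$, where the $s_n$ are i.i.d. with all exponential moments finite. Given $(g_n)$, let the particles evolve by* (2). *Then, for all $N\ge1$ and all measurable $f:E\to[0,1]$,*

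$$\sup_{n\ge0}\ \mathbb E\big(|\pi_n^Nf-\pi_nf|^q\big)^{1/q}\le\frac{C'}{\sqrt N},$$

*where $C'$ depends only on $q$, $\rho$ and the law of $s_0$.*

*Proof.* – Apply Proposition 3.1 conditionally on $(g_n)$. By the inequalities of Minkowski and Cauchy–Schwarz, it suffices to show that the exponential moments of $S_p$ are bounded uniformly in $p$, and that $\mathbb Ev_p$ decays exponentially in $n-p$.

Put $W=2/(1-\theta)$. Independence and Jensen's inequality give $\mathbb Ee^{tS_p}\le(\mathbb Ee^{ts_0})^W$ for $t>0$. This is the first claim.

Next, $\Sigma=\sum_{j=p}^nS_j$ is a combination of the $s_k$ with weights at most $W$ and total weight at most $W(n-p+1)$. Thus $\mathbb Ee^{\Sigma/W}\le(\mathbb Ee^{s_0})^{n-p+1}$. For a suitable constant $B$, it follows that

$$\Sigma\le B(n-p+1)\quad\text{with probability at least }1-e^{-(n-p)}.$$

Take $J=4T$, so that windows have length $\ell=5T-1$. Suppose $n-p\ge\ell$, and place $I=\lfloor(n-p)/\ell\rfloor$ consecutive windows in $[p,n]$. By (9), their exponents satisfy $\sum_i\Gamma_i\le C\Sigma$. On the event above, convexity gives $\sum_ie^{-\Gamma_i}\ge Ie^{-CB\ell}$. Proposition 2.4 now yields

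$$\mathbb Ev_p\le e^{-(n-p)}+\exp\big(-Ie^{-CB\ell}/(14T)\big),$$

which is the second claim. □

*Example 3.* – Let the signal satisfy (H), and let $Y_n=\Psi_n(X_n)+V_n$ in $\mathbb R^k$. Suppose that $|\Psi_n|\le M$ and that the $V_n$ are independent standard Gaussian vectors, independent of the signal. Then (F) holds with $r=\infty$ and $s_n=2M|V_n|+3M^2$.

The particle filter therefore converges at the rate $N^{-1/2}$ uniformly in time. The constant depends only on $q$, $\rho$, $M$ and $k$, and not on the dimension of the signal.

### 3.3. The necessary population size

*Proof of Theorem 1.3(b).* – The upper bound is Theorem 1.2 with $q=1$, $r=\infty$ and $\sigma=4u(1-u)$.

For the lower bound we may assume $c\in(0,1)$. Take the fitness $g$ of Section 2.5, and put $B=A_+\cup A_-$ and $n=\lceil u^{-2}\rceil$. For small $u$ and large $L$, Lemma 2.7 gives

$$\frac{(1-c)sn}2\le\log Z_n=\sum_{p<n}\log\pi_p(g)\le(e^s-1)\sum_{p<n}\pi_p(B).$$

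So there is a time $p<n$ at which

$$\pi_p(B)\ge\delta_0:=\frac{(1-c)s}{2(e^s-1)} .$$

Until a particle enters $B$, all the weights are equal. Up to that time the system can be coupled with the system without selection, in which every particle has the uniform law. Hoeffding's inequality gives $\lambda(B)\le2e^{-cs/u}$. Hence the probability that some particle visits $B$ before time $n$ is at most $2nNe^{-cs/u}$.

If $N\le e^{cs/u}/(4n)$, then $\pi_p^N(B)=0$ with probability at least $1/2$, and so $\mathbb E|\pi_p^N(B)-\pi_p(B)|\ge\delta_0/2$. Thus $N^*(u,s,\delta)\ge\lfloor e^{cs/u}/(4n)\rfloor$ whenever $\delta<\delta_0/2$. Since $u\log n\to0$, this proves the lower bound. □
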